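# Frame inequalities and the convex hull of knapsack sets with divisible light items

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a complete linear description of the 0/1 knapsack polytope when every weight that is at most a third of the capacity $b$ divides every larger weight that is at most $b/2$. Weights above $b/2$ are arbitrary. This class contains the one described by Bhowmik and Jayaswal, in which all weights up to $b/2$ are equal, as well as two classes of Weismantel and the sequential 0/1 knapsack. The description consists of nonnegativity constraints, $O(n^2)$ inequalities on the heavy items, and a new explicit family, named frame inequalities. We determine exactly which frame inequalities define facets, and we separate over the polytope in $O(n^2)$ operations. Every nontrivial facet in the class has an integer form with right-hand side at most $b$. If either of the fractions $1/3$ and $1/2$ is lowered by a constant, right-hand sides of size $2^{\Omega(\sqrt b)}$ can be necessary.

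**Keywords:** 0/1 Knapsack, Knapsack polytope, Divisible weights, Frame inequalities, Facets, Convex hull

## 1 Introduction

Consider $n$ items with positive integer weights, none exceeding an integer capacity $b\ge2$. The knapsack set $X$ consists of the incidence vectors of the subsets of total weight at most $b$, and the knapsack polytope is $K=\operatorname{conv}(X)$. It is full-dimensional, and its facets other than the nonnegativity constraints, called nontrivial, have nonnegative coefficients. Large families of facets come from covers (Balas, 1975; Wolsey, 1975) and from weight reduction (Weismantel, 1997). In general, however, even recognizing a facet is $D^p$-complete (Chen and Zhu, 2022).

Complete descriptions are known for special weights; Hojny et al (2020) give a survey. Weismantel (1997) treats weights in $\{1\}\cup(b/2,b]$ and weights in $\{1\}\cup(b/3,b/2]$. Bhowmik and Jayaswal (n.d., Theorem 7) extend the first class to $\{w\}\cup(b/2,b]$, for any $w\le b/2$. Pochet and Weismantel (1998) give an inductive description for sequential knapsacks, in which each weight divides the next, and Detti (2014) studies several sequential knapsacks that share their items. Laurent and Sassano (1992) treat weakly super-increasing weights. Descriptions are also known for two distinct weights (Weismantel, 1996) and for a class with nearly equal small items (Bader et al, 2018); these last two classes are not contained in ours.

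We call an item *light* if its weight is at most $b/3$, and *heavy* otherwise. In Sections 2–5 we assume that

$$\text{the weight of each light item divides every larger weight that is at most } b/2. \tag{1}$$

Thus the light weights form a divisibility chain of any length, the weights in $(b/3,b/2]$ are multiples of the largest light weight, and the weights above $b/2$ are unrestricted. Our main result, Theorem 7, describes $K$ under (1). It extends the theorem of Bhowmik and Jayaswal in two ways at once: the common small weight becomes an arbitrary chain, and items of many different weights in $(b/3,b/2]$ are admitted. Both classes of Weismantel (1997) and all sequential 0/1 knapsacks also satisfy (1). To our knowledge, no earlier description covers a general chain together with arbitrary weights above $b/2$, even when no weight lies in $(b/3,b/2]$.

The proof draws on two classical ideas. The light items are packed by a greedy rule which, for unit weights, is the one behind the theorem of Gale (1957) and Ryser (1957). Rules of this kind were analysed for bin packing with divisible sizes by Coffman et al (1987). The heavy items are paired by a Monge exchange argument (Hoffman, 1963; Burkard et al, 1996), and a related pairing triangulates the second hypersimplex in De Loera et al (1995). We prove everything that we need from these ideas.

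In Section 2, we describe weighted Minkowski sums of sequential knapsack polytopes with arbitrary capacities. Section 3 deals with the heavy items. In Section 4, we introduce frame inequalities, prove their validity and determine their dimension. Section 5 contains the convex hull theorem, the bound on its coefficients and the separation algorithm. In Section 6, we show that this bound fails if either fraction in (1) is lowered.

## 2 Threshold sequences

Let the light items have weights $a_1\le\dots\le a_\ell$ and variables $x_1,\dots,x_\ell$. For an integer $\beta\ge0$, let $K_j(\beta)\subseteq\mathbb R^j$ be the knapsack polytope of the light items $1,\dots,j$ with capacity $\beta$. For $j=0$, it is a single point.

A *threshold sequence* consists of a light item $i$ and integers $\theta_j\in[a_j,b]$ for $i<j\le\ell$. It determines coefficients $c_j$ and functions $f_j$ on $\mathbb Z_+$. For $j<i$, put $c_j=0$ and $f_j=0$. Put $c_i=1$, and let $f_i(\beta)$ be $1$ if $\beta\ge a_i$ and $0$ otherwise. For $j>i$, put

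$$c_j=f_{j-1}(\theta_j)-f_{j-1}(\theta_j-a_j),\qquad
f_j(\beta)=\begin{cases}f_{j-1}(\beta),&\text{if }\beta\le\theta_j,\\ c_j+f_{j-1}(\beta-a_j),&\text{if }\beta\ge\theta_j.\end{cases} \tag{2}$$

The two branches agree at $\beta=\theta_j$. We write $f=f_\ell$ and

$$d_j(\beta)=f_j(\beta)-f_j(\beta-1)\quad(\beta\ge1),\qquad \Delta_j(\beta)=f_{j-1}(\beta)-f_{j-1}(\beta-a_j)\quad(\beta\ge a_j).$$

**Proposition 1.** *For every threshold sequence and every $j\in\{1,\dots,\ell\}$:*

*(i) $d_j(\beta)\in\{0,1\}$, and $d_j(\beta+\delta)\le d_j(\beta)$ for every nonnegative multiple $\delta$ of $a_j$;*

*(ii) $\Delta_j$ is nonincreasing;*

*(iii) $f_j(\beta)=\max\{\sum_{k\le j}c_kx_k: x\in K_j(\beta)\}$.*

*Proof.* The statements are immediate for $j\le i$. Let $j>i$, and assume them for $j-1$. Since $a_{j-1}$ divides $a_j$,

$$d_{j-1}(\beta+a_j)\le d_{j-1}(\beta)\qquad\text{for all }\beta\ge1. \tag{3}$$

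By (2), $d_j(\beta)$ equals $d_{j-1}(\beta)$ for $\beta\le\theta_j$ and $d_{j-1}(\beta-a_j)$ for $\beta>\theta_j$. Hence $d_j(\beta)\in\{0,1\}$. If $\beta+a_j\le\theta_j$ or $\beta>\theta_j$, then $d_j(\beta+a_j)\le d_j(\beta)$ follows from (3). Otherwise, both sides equal $d_{j-1}(\beta)$. This proves (i).

Next, $\Delta_j(\beta+1)-\Delta_j(\beta)=d_{j-1}(\beta+1)-d_{j-1}(\beta+1-a_j)\le0$, which is (ii). As $c_j=\Delta_j(\theta_j)$, it follows that for $\beta\ge a_j$ the definition (2) selects the larger of $f_{j-1}(\beta)$ and $c_j+f_{j-1}(\beta-a_j)$. For $\beta<a_j$, it selects $f_{j-1}(\beta)$. This is the dynamic programming recursion for the maximum in (iii). □

For a probability distribution $\mu$ on $\{0,\dots,b\}$, define

$$K_j(\mu)=\sum_\beta\mu(\beta)K_j(\beta),\qquad \mu(f_j)=\sum_\beta\mu(\beta)f_j(\beta).$$

Let $0\le\xi\le\sum_{\beta\ge a_j}\mu(\beta)$, and let $\nu$ be the uppermost part of $\mu$ of total mass $\xi$. That is, $0\le\nu\le\mu$, and for some integer $\theta\in[a_j,b]$, we have $\nu=\mu$ above $\theta$ and $\nu=0$ below $\theta$. The *shift of $\mu$ by item $j$ with mass $\xi$* is the distribution

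$$\mu'(\beta)=\mu(\beta)-\nu(\beta)+\nu(\beta+a_j),$$

and we call $\theta$ its threshold. The shift puts item $j$ into those knapsacks that have the most room. For larger $\xi$, we say that the shift *fails*.

**Proposition 2.** *For $0\le j\le\ell$ and $x\in\mathbb R^j_+$, the following are equivalent:*

*(i) $x\in K_j(\mu)$;*

*(ii) $\sum_{k\le j}c_kx_k\le\mu(f_j)$ for every threshold sequence;*

*(iii) starting from $\mu$, none of the successive shifts by the items $k=j,j-1,\dots,1$ with masses $x_k$ fails.*

*Proof.* Proposition 1(iii) shows that (i) implies (ii).

Suppose that (iii) is false, and that the shift by item $i$ is the first to fail. Let $\mu_k$ be the distribution just before the shift by item $k$, so that $\mu_j=\mu$. For $i<k\le j$, let $\theta_k$ be the threshold of that shift, and choose $\theta_k$ arbitrarily for $k>j$. Consider the resulting threshold sequence. The mass moved by item $k$ lies at or above $\theta_k$, and the mass left in place lies at or below $\theta_k$. Hence (2) gives $\mu_k(f_k)=c_kx_k+\mu_{k-1}(f_{k-1})$. Failure means that $\mu_i(f_i)<x_i$. Summing, we obtain

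$$\mu(f_j)=\sum_{i<k\le j}c_kx_k+\mu_i(f_i)<\sum_{k\le j}c_kx_k. \tag{4}$$

So (ii) implies (iii).

Finally, assume (iii), and let $\nu$ and $\mu'$ belong to the first shift. By induction on $j$, $(x_1,\dots,x_{j-1})\in K_{j-1}(\mu')$. Therefore

$$x\in\sum_\beta(\mu-\nu)(\beta)\big(K_{j-1}(\beta)\times\{0\}\big)+\sum_{\beta\ge a_j}\nu(\beta)\big(K_{j-1}(\beta-a_j)\times\{1\}\big)\subseteq K_j(\mu).\qquad\square$$

## 3 Conflict inequalities and frames

Let the heavy items have weights $w_1\le\dots\le w_h$ and variables $y_1,\dots,y_h$, and put $Y_t=y_t+\dots+y_h$, with $Y_{h+1}=0$. At most two heavy items can be packed together. The *conflict inequalities* are

$$\begin{aligned}&y_k\le1\quad(1\le k\le h),\qquad Y_1\le2,\\ &y_s+Y_t\le1,\qquad Y_s+Y_t\le2\qquad(1\le s<t\le h,\ w_s+w_t>b).\end{aligned} \tag{5}$$

**Proposition 3.** *(5) is valid for $K$.*

*Proof.* The first line is clear. Let $s<t$ and $w_s+w_t>b$. A packed item with index at least $t$ excludes every other item with index at least $s$. So a point of $X$ has either $Y_t=0$, or $Y_t=Y_s=1$ and $y_s=0$. Both inequalities hold in both cases. □

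Inequalities of this type are familiar from edge polytopes of graphs (Ohsugi and Hibi, 1998). We need a particular decomposition of the points that satisfy them.

Introduce a dummy index $0$ with $w_0=0$. A *pair* is $(0,0)$ or $(s,t)$ with $0\le s<t\le h$. It represents the set $\{s,t\}\setminus\{0\}$ of heavy items, whose incidence vector is denoted by $\chi(s,t)$. Its *slack* is $r(s,t)=b-w_s-w_t$, and it *fits* if $r(s,t)\ge0$.

A *frame* is a set $E$ of fitting pairs of one of the following two forms.

1. The *trivial frame* is $\{(0,t):0\le t\le h\}$.
2. A *proper frame* has indices $0\le p<m<q\le h$ and is the union of a star and a path. The *star* consists of the pairs $(s,m)$ for $p\le s<m$ and $(m,t)$ for $m<t\le q$. The *path* is a sequence of pairs from $(p,q)$ to $(0,h)$, in which each step either lowers the first index by one or raises the second by one.

Every frame has $h+1$ pairs.

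**Proposition 4.** *If $y\ge0$ satisfies (5), then there is a frame $E$ such that $y=\sum_{e\in E}\lambda_e\chi(e)$, with $\lambda\ge0$ and $\sum_e\lambda_e=1$. The frame and $\lambda$ can be found in $O(h^2)$ operations, and each $\lambda_e$ is an integer combination of $1,y_1,\dots,y_h$.*

*Proof.* First suppose that $y$ is *generic*: $y>0$, all inequalities (5) are strict, and $Y_t\ne1$, $Y_s+Y_t\ne2$ and $Y_t\ne1\pm y_k$ for all $k,s,t\in\{1,\dots,h\}$.

If $Y_1<1$, take the trivial frame with $\lambda_{(0,0)}=1-Y_1$ and $\lambda_{(0,t)}=y_t$.

Otherwise, put $Y_0=2$ and consider the intervals $I_k=(Y_{k+1},Y_k)$, $0\le k\le h$. For $k\geq1$, the length of $I_k$ is $y_k$. Let $m\ge1$ be the index with $1\in I_m$, and put $\tau=1-y_m$. Then $0<\tau<Y_{m+1}$ and $Y_m<2-\tau<2$. So $\tau\in I_q$ and $2-\tau\in I_p$ for some $p<m<q$.

Associate with $z\in(0,\tau]$ the pair $(s,t)$ for which $2-z\in I_s$ and $z\in I_t$, ignoring finitely many endpoints. As $z$ decreases from $\tau$ to $0$, this pair moves from $(p,q)$ to $(0,h)$. By genericity, one index changes at a time, so we obtain a path. For a pair $e$ on this path, let $\lambda_e$ be the length of the set of its values $z$. For the star pair that joins $k$ to $m$, let $\lambda_e$ be the length of $I_k\cap(\tau,2-\tau)$.

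The path coefficients sum to $\tau$, and the star coefficients sum to $2-2\tau-y_m=y_m$. Hence the total is $1$, and the pairs containing $m$ have total coefficient $y_m$. For $k\notin\{0,m\}$, the pairs containing $k$ have total coefficient $|I_k|=y_k$.

It remains to check that the pairs fit. A path pair $(s,t)$ with $s\ge1$ has $Y_s+Y_t>(2-z)+z=2$, so it fits by (5). Pairs with $s=0$ always fit. Since $y_m+Y_q>y_m+\tau=1$, the pair $(m,q)$ fits by (5), and no star pair is heavier.

For general $y$, use $y^\varepsilon=(1-\varepsilon)y+(\varepsilon^2,\varepsilon^3,\dots,\varepsilon^{h+1})$. Every nonzero affine function of $y^\varepsilon$ is a nonzero polynomial in $\varepsilon$, so its sign is constant for small $\varepsilon>0$. For such $\varepsilon$, the point $y^\varepsilon$ is generic, the frame is fixed, and each $\lambda_e$ is a fixed affine function of $y^\varepsilon$ with integer coefficients. Now let $\varepsilon\to0$. The construction merges sorted lists with $O(h)$ comparisons, each of which inspects $O(h)$ coefficients of a polynomial in $\varepsilon$. □

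## 4 Frame inequalities

Given a threshold sequence and a frame $E$, put $F(s,t)=f(r(s,t))$ and let $u_0,\dots,u_h$ solve

$$u_s+u_t=F(s,t)\qquad\text{for all }(s,t)\in E. \tag{6}$$

For the trivial frame, $u_0=f(b)/2$. For a proper frame, the three pairs on $p,m,q$ give

$$2u_p=F(p,q)+F(p,m)-F(m,q) \tag{7}$$

and determine $u_m$ and $u_q$. In both cases, each remaining pair determines one further unknown. So (6) has a unique solution, and the same is true for any other right-hand side. We define the *frame inequality* as

$$\sum_{j=1}^{\ell}c_jx_j+\sum_{k=1}^h(u_0-u_k)y_k\le2u_0. \tag{8}$$

At $y=\chi(s,t)$, it reads $cx\le u_s+u_t$. Since (6) is solvable for every right-hand side, an affine function can take arbitrary values at the $h+1$ points $\chi(e)$, $e\in E$. Hence these points are affinely independent.

**Remark 1.** For the trivial frame, (8) is

$$cx+\sum_k\big(f(b)-f(b-w_k)\big)y_k\le f(b).$$

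If all light items weigh $w$, then $c$ is the incidence vector of a set $S$, and $f(\beta)=\min\{|S|,\lfloor\beta/w\rfloor\}$. If also all heavy weights exceed $b/2$, there is no proper frame. For $|S|w\le b-w$, we then obtain the $(S,\delta)$ inequalities in the description of Bhowmik and Jayaswal. When $S$ contains all the light items and $|S|\ge\lfloor b/w\rfloor$, we obtain their weight-division inequality.

**Proposition 5.** *(8) is valid for $K$.*

*Proof.* For any $s,t\in\{0,\dots,h\}$, put $\sigma(s,t)=u_s+u_t-F(s,t)$ if $b-w_s-w_t\ge0$, and $\sigma(s,t)=+\infty$ otherwise. The function $\sigma$ is symmetric and vanishes on $E$. By Proposition 1(iii), it suffices to show that $\sigma\ge0$ on all pairs.

**Claim 5.1.** *If $s\le s'$ and $t\le t'$, then $\sigma(s,t')+\sigma(s',t)\le\sigma(s,t)+\sigma(s',t')$.*

*Proof.* We may assume that $\beta=b-w_{s'}-w_{t'}\ge0$ and, by symmetry, that $w_{s'}\le b/2$. By (1), $\delta=w_{s'}-w_s$ is a multiple of $a_\ell$. Put $\delta'=w_{t'}-w_t$. Summing $d_\ell(\beta+v+\delta)\le d_\ell(\beta+v)$ over $v=1,\dots,\delta'$ gives

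$$f(\beta)+f(\beta+\delta+\delta')\le f(\beta+\delta)+f(\beta+\delta'),$$

which is the claim. □

All the inequalities between values of $\sigma$ below are instances of Claim 5.1. For the trivial frame, $\sigma(0,t)+\sigma(s,0)\le\sigma(0,0)+\sigma(s,t)$ gives $\sigma(s,t)\ge0$. For a proper frame, we proceed in three steps.

1. Let $p\le s<m<t\le q$. Then
$$\sigma(p,q)+\sigma(m,t)\le\sigma(p,t)+\sigma(m,q),\qquad \sigma(p,t)+\sigma(s,m)\le\sigma(p,m)+\sigma(s,t).$$
The first inequality gives $\sigma(p,t)\ge0$, and the second gives $\sigma(s,t)\ge0$. Thus $\sigma\ge0$ on $[p,m]\times[m,q]$, except possibly at $(m,m)$.

2. Let $(s,t)$ be on the path, and suppose that $\sigma\ge0$ on $[s,m]\times[m,t]$, except possibly at $(m,m)$. If the next pair is $(s,t+1)$, then for $s\le k\le m$,
$$\sigma(s,t+1)+\sigma(k,t)\le\sigma(s,t)+\sigma(k,t+1),$$
so $\sigma(k,t+1)\ge0$. If the next pair is $(s-1,t)$, then for $m\le k\le t$,
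$$\sigma(s-1,t)+\sigma(s,k)\le\sigma(s-1,k)+\sigma(s,t),$$
so $\sigma(s-1,k)\ge0$. By induction, $\sigma\ge0$ on $[0,m]\times[m,h]$, except possibly at $(m,m)$.

3. If $s\le t<m$, then $\sigma(s,q)+\sigma(m,t)\le\sigma(s,t)+\sigma(m,q)$. If $m<s\le t$, then $\sigma(p,t)+\sigma(s,m)\le\sigma(p,m)+\sigma(s,t)$. By step 2, the left-hand sides are nonnegative, so $\sigma(s,t)\ge0$ in both cases.

Since $m\geq1$, $(m,m)$ is not a pair, and the proof is complete. □

**Example 1.** Consider the 0/1 knapsack inequality

$$x_1+x_2+2x_3+2x_4+8y_1+10y_2+12y_3+13y_4+19y_5\le23.$$

The threshold sequence $i=1$, $(\theta_2,\theta_3,\theta_4)=(1,2,5)$ gives $c=(1,1,2,1)$. The values $f(0),f(1),\dots$ are $0,1,2,3,4,4,5,5,\dots$. Take the frame with star $(1,2),(2,3)$ and path $(1,3),(1,4),(0,4),(0,5)$. Its slacks are $5,1,3,2,10,4$, and $(u_0,\dots,u_5)=(6,3,1,0,-1,-2)$. The frame inequality is

$$x_1+x_2+2x_3+x_4+3y_1+5y_2+6y_3+7y_4+8y_5\le12.$$

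We next determine when (8) defines a facet. For $\beta\ge a_j$, we say that item $j$ is *forced* at $\beta$ if $\Delta_j(\beta)<c_j$, and *tied* at $\beta$ if $\Delta_j(\beta)=c_j$. Item $i$ is never tied. Put $R_\ell=\{r(e):e\in E\}$, and obtain $R_{j-1}$ from $R_j$ as follows:

- replace every $\beta\in R_j$ at which $j$ is forced by $\beta-a_j$, and keep the other elements;
- if $j$ is tied at some element of $R_j$, also add $\beta-a_j$ for the largest such element $\beta$.

Each of these sets has at most $n+1$ elements. We say that $j$ *has a tie* if it is tied at some element of $R_j$.

**Proposition 6.** *The face of $K$ defined by (8) has dimension $h$ plus the number of light items that have a tie. In particular, (8) is facet-defining if and only if every light item other than $i$ has a tie.*

*Proof.* We use a standard fact: the dimension of a polytope equals the dimension of a linear image plus the dimension of the fibre over a relative interior point of that image. For a distribution $\mu$, let

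$$G_j(\mu)=\Big\{x\in K_j(\mu):\sum_{k\le j}c_kx_k=\mu(f_j)\Big\}.$$

This is the $\mu$-weighted Minkowski sum of the faces of the polytopes $K_j(\beta)$ on which $\sum_{k\le j}c_kx_k$ is maximal.

**Claim 6.1.** *If $\mu$ has support $R_j$, then $\dim G_j(\mu)$ is the number of items among $1,\dots,j$ that have a tie.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. On the maximal face of $K_j(\beta)$, the coordinate $x_j$ equals $1$ if $j$ is forced at $\beta$, ranges over $[0,1]$ if $j$ is tied at $\beta$, and equals $0$ otherwise. So on $G_j(\mu)$ it ranges over $[\xi_0,\xi_0+\xi_1]$, where $\xi_0$ and $\xi_1$ are the masses of the forced and the tied values. This interval has dimension $1$ exactly when $j$ has a tie.

Let $\xi$ be $\xi_0$ plus half the mass of the largest tied element of $R_j$, or $\xi=\xi_0$ if there is none. Then $\xi$ is in the relative interior of the interval. Let $\mu'$ be the shift of $\mu$ by item $j$ with mass $\xi$. By Proposition 1(ii), the forced values lie above the tied values, which lie above all the others. Hence $\mu'$ has support $R_{j-1}$, and $\mu(f_j)=c_j\xi+\mu'(f_{j-1})$.

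By the equivalence of (i) and (iii) in Proposition 2, the fibre of $K_j(\mu)$ over $x_j=\xi$ is $K_{j-1}(\mu')$. So the fibre of $G_j(\mu)$ is $G_{j-1}(\mu')$, and the claim follows. □

Let $\Phi$ be the face defined by (8). By (6) and Proposition 1(iii), its projection onto the $y$-variables contains $\chi(e)$ for all $e\in E$. The projection is therefore $h$-dimensional, and the barycentre $\bar y$ of these points lies in its interior.

Let $\mu$ be the distribution of $r(e)$ when $e$ is uniform in $E$. The fibre of $K$ over $\bar y$ clearly contains $K_\ell(\mu)$. Conversely, at $\bar y$ the valid inequalities (8) for the frame $E$ read $cx\le\mu(f)$, one for each threshold sequence. By Proposition 2, the fibre therefore equals $K_\ell(\mu)$. So the fibre of $\Phi$ over $\bar y$ is $G_\ell(\mu)$, and Claim 6.1 completes the proof. □

**Example 2.** In Example 1, $R_4=\{1,2,3,4,5,10\}$, $R_3=\{1,2,3,4,5,8\}$ and $R_2=\{0,1,2,3,6\}$. Items $4$, $3$ and $2$ are tied at $5$, $2$ and $1$, respectively, so the inequality defines a facet. If $w_4$ is changed from $13$ to $15$, the same threshold sequence and frame give $R_3=\{0,1,3,4,5,6\}$. Item $3$ then has no tie, and the resulting inequality does not define a facet.

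## 5 Convex hull of knapsack sets with divisible light items

**Theorem 7.** *Suppose that every weight that is at most $b/3$ divides every larger weight that is at most $b/2$. Then $K$ is completely described by the constraints $x\ge0$ and $y\ge0$, the conflict inequalities (5), and the frame inequalities (8) for all threshold sequences and all frames.*

*Proof.* The inequalities are valid by Propositions 3 and 5. Let $(x,y)$ satisfy all of them. By Proposition 4, $y=\sum_{e\in E}\lambda_e\chi(e)$ is a convex combination over some frame $E$. Let $\mu(\beta)$ be the sum of the $\lambda_e$ with $r(e)=\beta$. For this frame and any threshold sequence, (6) turns (8) into

$$cx\le\sum_{e\in E}\lambda_ef(r(e))=\mu(f). \tag{9}$$

By Proposition 2, $x\in K_\ell(\mu)$, so $x=\sum_e\lambda_ex^e$ with $x^e\in K_\ell(r(e))$. Each point $(x^e,\chi(e))$ belongs to $K$, and hence so does $(x,y)$. If there are no light items, Proposition 4 alone gives the conclusion. □

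**Corollary 8.** *Under (1), every nontrivial facet of $K$ is defined by an inequality with nonnegative integer coefficients and an integer right-hand side of at most $b$.*

*Proof.* This is clear for (5), so consider (8). By Proposition 1(i), $f(0)=0$ and $f$ increases in steps of $0$ or $1$. For the trivial frame, the statement follows from Remark 1.

For a proper frame, $2u_p$ is an integer by (7). By (6), all $u_k$ are then congruent modulo $1$, so (8) has integer coefficients. Moreover, (7) gives

$$2u_p\le(b-w_p-w_q)+(w_q-w_p)=b-2w_p.$$

A step of the path from $(s,t)$ to $(s-1,t)$ gives $u_{s-1}-u_s=F(s-1,t)-F(s,t)\le w_s-w_{s-1}$. Summing over these steps, $u_0\le u_p+w_p$. Hence $2u_0\le b$. □

Optimization under (1) is polynomial, since one can enumerate the heavy pairs and solve a sequential knapsack for each (Verhaegh and Aarts, 1997). Polynomial separation thus already follows from the ellipsoid method. Our proof gives a direct algorithm.

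**Corollary 9.** *Under (1), given $(x,y)\in\mathbb Q^n$, one can find in $O(n^2)$ arithmetic operations and comparisons either a violated inequality of Theorem 7 or a representation of $(x,y)$ as a convex combination of at most $n+1$ points of $X$. Moreover, for every positive integer $k$, each integer point of $kK$ is a sum of $k$ points of $X$.*

*Proof.* Check nonnegativity and (5), and apply Proposition 4. This gives at most $h+1$ packings with coefficients, which we keep sorted by slack. For $j=\ell,\dots,1$, add item $j$ to the packings in order of nonincreasing slack until their coefficients total $x_j$, splitting at most one packing into two. This is the shift of Section 2. It takes $O(n)$ operations, including the merge that restores the order.

If no shift fails, we have the required representation. If one fails, the recorded thresholds give a frame inequality that is violated, by (4) and (9). Its coefficients require $O(n)$ evaluations of the functions $f_j$, and each evaluation takes $O(n)$ operations by (2).

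If $k(x,y)$ is integral, all coefficients of the packings remain multiples of $1/k$. This proves the last statement. □

**Remark 2.** The proofs use only two properties of the division into light and heavy items. First, no three heavy items fit together. Second, $d_j(\beta+\delta)\le d_j(\beta)$ holds for $\delta=a_{j+1}$ when $j<\ell$, and for $\delta=w_{s'}-w_s$ with $0\le s\le s'$ and $w_{s'}\le b/2$ when $j=\ell$. This inequality also holds whenever $\delta\ge a_1+\dots+a_j$, since its left-hand side is then zero. The results of Sections 2–5 therefore hold for any division of the items in which no three heavy items fit and each of these numbers $\delta$ is a multiple of $a_j$ or at least $a_1+\dots+a_j$. Declaring all items light covers the weakly super-increasing knapsacks as well.

## 6 Facets beyond the two fractions

Facets of general 0/1 polytopes can have very large coefficients (Ziegler, 2000). We show that they appear for knapsacks as soon as either fraction in (1) is lowered. Let $\phi_1=\phi_2=1,\ \phi_3=2,\dots$ be the Fibonacci numbers.

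**Theorem 10.** *Let $0<\varepsilon\le1/12$ and $\kappa\ge3$. Each of the following classes contains a knapsack set with $O(\kappa)$ items and $b=O(\kappa^2/\varepsilon)$ that has a facet all of whose integer representations have right-hand side at least $\phi_\kappa$:*

*(a) every weight is $2$ or differs from $b/2$ by less than $\varepsilon b$;*

*(b) every weight differs from $b/3$ by less than $\varepsilon b$.*

Class (a) satisfies (1) with $b/2$ replaced by $(1/2-\varepsilon)b$. Class (b) satisfies (1) with $b/3$ replaced by $(1/3-\varepsilon)b$. For fixed $\varepsilon$, the lower bound is $2^{\Omega(\sqrt b)}$, in contrast with Corollary 8.

*Proof.* Put $M=2\kappa+5$, and let $A$ be the least integer greater than $(2\kappa M+2\kappa+1)/\varepsilon$. For $1\le k\le\kappa$ and $e\in\{0,1\}$, take items $U_{k,e}$ and $V_{k,e}$ with respective weights

$$A-(\kappa+k)M-(2k-2)-3e\qquad\text{and}\qquad A+(\kappa+k)M-3e.$$

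In case (a), put $b=2A$, add $\kappa+2$ items of weight $2$, and let $Z_m$ be the set of the first $m$ of them. In case (b), put $b=3A$, add one item of weight $A+2m$ for each $m=0,\dots,\kappa+2$, and let $Z_m$ consist of that item. Apart from the items of weight $2$, all weights differ from $A$ by less than $\varepsilon A$.

We pass to a face of $K$ by making valid inequalities tight, one after another.

- In case (a), at most two of the items $U,V$ fit together, and we require exactly two. At most one of them is a $V$, and we require exactly one.
- In case (b), at most three items fit together, and we require exactly three. Two items $V$ and any third item weigh at least $3A+2M-2\kappa-7>b$. So at most one item is a $V$, and we require exactly one. At least one of the other two is then a $U$, and we require exactly one.

The remaining packings have the form $\{U_{k,e},V_{k',e'}\}\cup Z$, where $Z$ is a set of $m$ items of weight $2$ in case (a), and $Z=Z_m$ in case (b). Such a set fits if and only if

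$$(k'-k)M+2m\le2k-2+3(e+e').$$

The right-hand side is less than $M$, so $k'\le k$. This is again a linear inequality on the current face, and we require $k'=k$. On the resulting face $G$, the largest feasible $m$ is $k-1$, $k$ or $k+2$, according as $e+e'$ is $0$, $1$ or $2$. Let $T(k,e,e')$ be the packing $\{U_{k,e},V_{k,e'}\}\cup Z_m$ with this largest $m$, and let $T^*=\{U_{1,1},V_{1,0}\}\cup Z_0$.

Put $g_k=\phi_{\kappa+3-k}$ for $1\le k\le\kappa+2$. This sequence is positive and nonincreasing, and $g_k=g_{k+1}+g_{k+2}$ for $k\le\kappa$. Give profits to the added items so that $Z_m$ has profit $g_1+\dots+g_m$. Give $U_{k,e}$ the profit $-(g_1+\dots+g_{k-1})-eg_k$, and $V_{k,e}$ the profit $-eg_k$. The total profit is at most $0$ on $G$, equals $0$ at every $T(k,e,e')$, and equals $-g_1$ at $T^*$.

Hence some face of $K$ contains all the $T(k,e,e')$ but not $T^*$. Every proper face is an intersection of facets, so some facet has the same property. Let $\pi z\le\pi_0$ be any integer inequality defining it, and put $\delta_k=\pi(Z_k)-\pi(Z_{k-1})$ for $1\le k\le\kappa+2$.

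Comparing $T(k,0,0)$ and $T(k,1,1)$ with $T(k,0,1)$ and $T(k,1,0)$ gives $\pi(Z_{k-1})+\pi(Z_{k+2})=2\pi(Z_k)$. That is,

$$\delta_k=\delta_{k+1}+\delta_{k+2}\qquad(1\le k\le\kappa).$$

Each $Z_k$ with $k\ge1$ occurs in a tight packing, where it may be replaced by $Z_{k-1}$. So all $\delta_k\ge0$. This replacement turns $T(1,1,0)$ into $T^*$, so $\delta_1>0$. By the recurrence, $\delta_{\kappa+1}$ and $\delta_{\kappa+2}$ are not both zero. Hence $\delta_{\kappa-1}\ge\delta_\kappa\ge1$ and $\delta_1\ge\phi_\kappa$.

As $\delta_1,\delta_2,\delta_3>0$, the vector $\pi$ has more than one nonzero entry. The facet is therefore nontrivial, so $\pi\ge0$ and $\pi_0\ge\pi(Z_1)\ge\delta_1\ge\phi_\kappa$. □

## 7 Conclusions and future directions

We have described the 0/1 knapsack polytope when each weight up to $b/3$ divides all larger weights up to $b/2$. For this class, we have also obtained an exact facet criterion for the frame inequalities, a quadratic separation algorithm, and the bound $b$ on the right-hand sides of the facets. Theorem 10 shows that both fractions are best possible for this bound. It does not rule out explicit descriptions with large coefficients. A natural next case is that of two light weights, neither dividing the other, together with arbitrary weights above $b/2$; three distinct weights are known to admit a compact extended formulation (Köppe et al, 2008).

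## References

Bader J, Hildebrand R, Weismantel R, Zenklusen R (2018) Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. Mathematical Programming 169:565–584

Balas E (1975) Facets of the knapsack polytope. Mathematical Programming 8:146–164

Bhowmik S, Jayaswal S (n.d.) Weight reduction inequalities revisited. Preprint

Burkard RE, Klinz B, Rudolf R (1996) Perspectives of Monge properties in optimization. Discrete Applied Mathematics 70:95–161

Chen R, Zhu H (2022) The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311

Coffman EG, Garey MR, Johnson DS (1987) Bin packing with divisible item sizes. Journal of Complexity 3:406–428

De Loera JA, Sturmfels B, Thomas RR (1995) Gröbner bases and triangulations of the second hypersimplex. Combinatorica 15:409–424

Detti P (2014) On the sequential multiknapsack polytope. arXiv:1406.3131

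Gale D (1957) A theorem on flows in networks. Pacific Journal of Mathematics 7:1073–1082

Hoffman AJ (1963) On simple linear programming problems. Proceedings of Symposia in Pure Mathematics 7:317–327

Hojny C, Gally T, Habeck O, et al (2020) Knapsack polytopes: a survey. Annals of Operations Research 292:469–517

Köppe M, Louveaux Q, Weismantel R (2008) Intermediate integer programming representations using value disjunctions. Discrete Optimization 5:293–313

Laurent M, Sassano A (1992) A characterization of knapsacks with the max-flow–min-cut property. Operations Research Letters 11(2):105–110

Ohsugi H, Hibi T (1998) Normal polytopes arising from finite graphs. Journal of Algebra 207:409–426

Pochet Y, Weismantel R (1998) The sequential knapsack polytope. SIAM Journal on Optimization 8(1):248–264

Ryser HJ (1957) Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9:371–377

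Verhaegh WFJ, Aarts EHL (1997) A polynomial-time algorithm for knapsack with divisible item sizes. Information Processing Letters 62:217–221

Weismantel R (1996) Hilbert bases and the facets of special knapsack polytopes. Mathematics of Operations Research 21(4):886–904

Weismantel R (1997) On the 0/1 knapsack polytope. Mathematical Programming 77:49–68

Wolsey LA (1975) Faces for a linear inequality in 0–1 variables. Mathematical Programming 8:165–178

Ziegler GM (2000) Lectures on 0/1-polytopes. In: Polytopes – Combinatorics and Computation. Birkhäuser, Basel, pp 1–41
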